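\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amsfonts, amssymb, amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage{natbib}
\usepackage[colorlinks, citecolor=blue, linkcolor=blue]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\renewcommand{\P}{\mathcal{P}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\epsilon}
\renewcommand{\phi}{\varphi}

\begin{document}

\title{The minimax error of parallel Monte Carlo estimation from many short Markov chains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The many-short-chains Monte Carlo (MSC) estimator of Brown (2024) starts Markov chains from an importance sample and stops each at its first return to a set. Its error can be bounded from a geometric drift condition, with no mixing time. This paper determines the smallest mean squared error attainable under those hypotheses. The answer is given up to absolute constants, jointly in the number of importance samples, the number of Markov transitions, the length of the longest chain, the drift constants, and the second moment of the weights. The optimal error at every confidence level is also found. We give a sharp bound for the first-return estimator, which is suboptimal when the drift is slow, and show that continuing each chain through several returns removes the loss. Upper bounds are also proved under subgeometric drift conditions and for importance weights of infinite variance. An autoregressive process and the P\'olya-Gamma Gibbs sampler serve as examples.
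\end{abstract}

\section{Introduction}

Markov chain Monte Carlo (MCMC) approximates an integral $\Pi(\phi) = \int \phi\, d\Pi$ by simulating a Markov kernel $\P$ that leaves $\Pi$ invariant. Whether to use one long chain or many short ones is an old question \citep{gelman:rubin:1992, geyer:1992}. Parallel hardware favors short chains, but their bias is usually controlled through a mixing time, and useful bounds on mixing times are scarce.

\citet{brown:2024} found a way around this difficulty. His many-short-chains Monte Carlo (MSC) estimator draws $N$ importance samples, starts $M$ chains from them, and sums $\phi$ along each chain until it first returns to a set $C$. Suppose that $\P V \le \gamma V + K$, that $|\phi| \le \sqrt V$, and that the importance weights have second moment at most $D$. Write
\[
\kappa = 1 - \gamma, \qquad b = K/(1 - \gamma).
\]
For $C = \{V \le 2b\}$, and after a correction explained in Section~\ref{section:mse}, the main theorem of that paper bounds the mean squared error by a quantity of order
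\begin{align}
\frac{b}{\kappa^2 M} + \frac{b^2 D}{\kappa^2 N}.
\label{eq:old_order}
\end{align}
It is left open there how $C$ should be chosen and what is gained over importance sampling alone.

Our main contribution is the optimal error under the same hypotheses. Allow any procedure that uses $N$ starting points, $n$ Markov transitions on average, and no chain longer than $t$. Theorem~\ref{theorem:minimax} shows that, for $b, D \ge 2$, the least possible worst-case mean squared error is within absolute constant factors of
\begin{align}
b \min\left\{ \eta,\ \eta^2 + \frac{1}{\kappa n} + \frac{\eta \gamma^t}{1 + \kappa t} \right\},
\qquad \eta = \min\left\{1, \sqrt{D/N}\right\}.
\label{eq:headline}
\end{align}
An explicit estimator attains it. In particular, the second term of \eqref{eq:old_order} can be reduced to $bD/N$ and no further. Without Markov chains the optimal error is of order $b\sqrt{D/N}$. Short chains therefore reduce the number of importance samples needed for mean squared error $b\e^2$ from order $D/\e^4$ to order $D/\e^2$.

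Section~\ref{section:estimator} introduces estimators that continue through several returns to $C$. Section~\ref{section:mse} bounds their mean squared error, covering subgeometric drift and proposals that are adequate only on $C$. It also gives the sharp form of Brown's theorem for his own estimator. Section~\ref{section:minimax} establishes \eqref{eq:headline}, and Section~\ref{section:concentration} gives its counterpart at every confidence level. Sections~\ref{section:toy} and~\ref{section:pg} revisit the two examples of \citet{brown:2024}. Proofs are in the appendices.

Several other lines of work are related. The excursion representation of $\Pi$ is Kac's formula \citep[Theorem 10.4.9]{meyn:tweedie:2009}, which \citet{douc:etal:2022} also use to design samplers. Resampling and then retaining every state of the subsequent chains is the idea of waste-free sequential Monte Carlo \citep{dau:chopin:2022}, whose finite-sample analysis by \citet{lefay:etal:2026} involves a spectral gap. \citet{latuszynski:etal:2013} bound the mean squared error of a single chain under drift and minorization conditions, and our second moment calculation for excursions is of the same kind as theirs. For importance sampling alone, \citet{agapiou:2017} and \citet{deligiannidis:etal:2024} obtain the rate $1/N$ for unbounded functions under additional joint moment conditions on $\phi$ and the weights. Necessary sample sizes are studied by \citet{chatterjee:diaconis:2018} and \citet{block:shetty:2026}. We are not aware of an earlier minimax result for procedures that combine importance samples with a kernel known only to satisfy a drift condition. Section~\ref{section:conclusion} describes the limits of our results.

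\section{The multiple-return MSC estimators}
\label{section:estimator}

Let $\Pi$ be a probability measure on a measurable space $\X$, and let $\P$ be a Markov kernel with $\Pi\P = \Pi$. Neither irreducibility nor uniqueness of $\Pi$ is needed. All sets and functions are measurable. We write $\E_x$ and $\E_\Pi$ for expectations for the chain $(X_k)_{k \ge 0}$ started from $x$ and from $\Pi$. Outside Sections~\ref{section:minimax} and~\ref{section:concentration}, the function $\phi$ may be vector valued, and $|\cdot|$ is the Euclidean norm.

Let $Q$ be a proposal with weight function $w = d\Pi/dQ$, known up to a constant factor. Let $D$ be a number with $\int w\, d\Pi \le D$. Independent draws $Y = (Y_1, \ldots, Y_N)$ from $Q$ give the random initial distribution
\[
\Pi^N_Y = \frac{\sum_{i = 1}^N w(Y_i)\delta_{Y_i}}{\sum_{i = 1}^N w(Y_i)},
\]
which we take to be $\delta_{Y_1}$ if all the weights vanish. Given $Y$, simulate $M$ independent chains $(X^m_k)_{k \ge 0}$ with kernel $\P$ and $X_0^m \sim \Pi_Y^N$.

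Fix a set $C$ and an integer $L \ge 1$. Let $\tau_L$ be the time of the $L$th visit to $C$ among the times $k \ge 1$, and put $S_L(\phi) = \sum_{k = 1}^{\tau_L}\phi(X_k)$. The \textit{$L$-return estimator} is
\[
\hat\phi_L = \frac{1}{ML}\sum_{m = 1}^M I_C(X_0^m) S_L^m(\phi).
\]
The estimator of \citet{brown:2024} is $\hat\phi_1$.

Starting points outside $C$ enter $\hat\phi_L$ only through the normalization, and they can be avoided. Let $\Pi_C = \Pi(\cdot \mid C)$ and assume only that $w_C = d\Pi_C/dQ$ exists. Use $w_C$ in place of $w$ in the initial distribution, with a point mass in $C$ if all the weights vanish. The \textit{pooled estimator} $\tilde\phi_L$ is the average of $\phi$ over all the simulated states, as in Algorithm~\ref{algorithm:pooled}.

\begin{algorithm}[ht]
\caption{Pooled MSC estimator}
\label{algorithm:pooled}
Draw $Y_1, \ldots, Y_N$ from $Q$ and weight them in proportion to $w_C$\;
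\For{$m = 1, \ldots, M$, in parallel}{
Draw $X_0^m$ from the weighted sample and run the chain to its $L$th return to $C$\;
}
Output $\tilde\phi_L = \sum_{m = 1}^M S_L^m(\phi) \big/ \sum_{m = 1}^M \tau_L^m$.
\end{algorithm}

To impose a deterministic limit $t$ on the length of a chain, we use a finite-horizon form of the last-exit decomposition. For $c : \X \to [0, 1]$ and a function $\psi$, define
\begin{align}
Z_c(\psi) = {}& \sum_{k = 0}^t \min\Big\{ c(X_0), \Big(1 - \sum_{j = 1}^k c(X_j)\Big)_+ \Big\}\psi(X_k) \nonumber \\
& + \Big(1 - \sum_{j = 0}^t c(X_j)\Big)_+ \psi(X_t).
\label{eq:Zc}
\end{align}
Here $c$ acts as a clock, and the simulation ends when the clock reaches one or the time reaches $t$. Lemma~\ref{lemma:identity} shows that $\E_\Pi Z_c(\psi) = \Pi(\psi)$ for every clock. Replacing a return set by a function with values in $[0, 1]$ is a classical device \citep{neveu:1972}.

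\section{Mean squared error analysis under general drift conditions}
\label{section:mse}

This section bounds the mean squared errors of $\hat\phi_L$ and $\tilde\phi_L$. We work with the following drift condition.

\begin{assumption}
\label{assumption:drift}
(Drift condition) There are finite functions $1 \le f \le V$ and constants $\gamma \in [0, 1)$ and $K > 0$ such that, with $\kappa = 1 - \gamma$,
\[
\P V \le V - \kappa f + K.
\]
The return set is $C = \{f \le R\}$ for some $R > b = K/\kappa$, and $\sup_C V < \infty$.
\end{assumption}

The drift is \textit{geometric} if $f = V$. Put $\kappa_R = \kappa - K/R > 0$ and $v = \max\{\gamma R, \sup_C(V - \kappa f)\}$, so that $v = \gamma R$ in the geometric case. Define
\begin{align*}
F_L = \frac{KL + v}{\kappa_R}, \qquad
T_L = L + \frac{F_L}{R} = \frac{\kappa L + v/R}{\kappa_R}, \qquad
B_L^2 = \frac{F_L T_L}{L^2}.
\end{align*}
By Lemma~\ref{lemma:moments}, a chain started in $C$ has expected length at most $T_L$. For geometric drift, the inequalities $1 \le \kappa \lceil 1/\kappa \rceil \le 1 + \kappa$ show that
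\begin{align}
R = 2b,\ L = \lceil 1/\kappa \rceil
\quad \Longrightarrow \quad
\kappa_R = \kappa/2, \quad T_L \le 4/\kappa, \quad B_L^2 \le 24 b.
\label{eq:tuning}
\end{align}

Let $(\K_L\phi)(x) = L^{-1} I_C(x)\E_x S_L(\phi)$, so that $\E[\hat\phi_L \mid Y] = \Pi_Y^N(\K_L\phi)$. We begin with the error due to the initial distribution.

\begin{proposition}
\label{proposition:bias}
Under Assumption~\ref{assumption:drift}, if $|\phi| \le \sqrt f$, then
\[
\E\left|\Pi_Y^N(\K_L\phi) - \Pi(\phi)\right|^2 \le \frac{4B_L^2 D}{N}.
\]
\end{proposition}

For the variance we use the smaller class $|\phi| \le f/\sqrt V$. It is the class $|\phi| \le \sqrt V$ when the drift is geometric. Under the polynomial drift $f = V^\alpha$ it is $|\phi| \le V^{\alpha - 1/2}$, a class familiar from the central limit theorem of \citet{jarner:roberts:2002}.

\begin{proposition}
\label{proposition:variance}
Under Assumption~\ref{assumption:drift}, if $|\phi| \le f/\sqrt V$, then
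\[
\E\left|\hat\phi_L - \Pi_Y^N(\K_L\phi)\right|^2 \le \frac{6B_L^2}{M}.
\]
When $L = 1$, the left side is also at most $4b/(\kappa_R M) + 4B_1^2D/(MN)$.
\end{proposition}

The two errors are orthogonal, and adding them gives the first theorem.

\begin{theorem}
\label{theorem:mse}
Under Assumption~\ref{assumption:drift}, for all $|\phi| \le f/\sqrt V$ and all $L, M, N \ge 1$,
\begin{align}
\E|\hat\phi_L - \Pi(\phi)|^2 &\le B_L^2\left(\frac{6}{M} + \frac{4D}{N}\right),
\label{eq:mse_L} \\
\E|\hat\phi_1 - \Pi(\phi)|^2 &\le \frac{4b}{\kappa_R M} + \frac{8B_1^2 D}{N}.
\label{eq:mse_1}
\end{align}
For geometric drift, $B_1^2 = (\gamma R + K)/\kappa_R^2$.
\end{theorem}

For comparison, Theorem 1 of \citet{brown:2024} assumes geometric drift and states the bound
\begin{align}
\left(\frac{\gamma_R\sqrt{R + K}}{(2 - \gamma_R)\sqrt M} + \frac{2(\gamma\sup_C V + 2K - 1)\sqrt D}{\kappa_R\sqrt N}\right)^2,
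\qquad \gamma_R = 1 - \kappa_R.
\label{eq:brown}
\end{align}
The first term needs a correction. Its proof evaluates $\sum_{k \ge 1}\gamma_R^{k/2}$ as $\gamma_R/(2 - \gamma_R)$, whereas the sum is $\sqrt{\gamma_R}/(1 - \sqrt{\gamma_R})$. With that replacement, and with $\sup_C V = R = 2b$, the bounds have the following orders.
\begin{center}
\begin{tabular}{lcc}
& Markov chains & Importance samples \\ \hline
\citet{brown:2024}, corrected & $b/(\kappa^2M)$ & $b^2D/(\kappa^2N)$ \\
Theorem~\ref{theorem:mse}, $L = 1$ & $b/(\kappa M)$ & $bD/(\kappa^2N)$ \\
Theorem~\ref{theorem:mse}, $L = \lceil 1/\kappa\rceil$ & $b/M$ & $bD/N$
\end{tabular}
\end{center}
The last row uses about $1/\kappa$ excursions per chain. At an equal total number of excursions, the last two rows have the same first term, while the second term improves by the factor $\kappa^2$. The next result shows that this gap is a property of the first-return estimator.

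\begin{proposition}
\label{proposition:sharp}
Let $\gamma \in [1/2, 1)$, $R > b \ge 2$ and $D \ge 2$. There are an irreducible chain on three states satisfying the geometric drift condition, a proposal with $\int w\, d\Pi \le D$, and a function $|\phi| \le \sqrt V$ such that
\begin{align*}
\liminf_{N \to \infty} M\, \E|\hat\phi_1 - \Pi(\phi)|^2 &\ge \frac{3b}{64\kappa} \quad \text{for every } M, \\
\liminf_{N \to \infty} N \inf_{M \ge 1} \E|\hat\phi_1 - \Pi(\phi)|^2 &\ge \frac{RD}{64\kappa^2}.
\end{align*}
\end{proposition}

In this range of parameters, both coefficients in \eqref{eq:mse_1} are thus sharp up to absolute constants whenever $R \ge 2b$. No fixed choice of $R$ removes the factor $\kappa^{-2}$. The first inequality also contradicts the uncorrected bound \eqref{eq:brown} when $R = 2b$ and $\kappa < 1/64$.

The pooled estimator has a similar guarantee with no condition on the proposal outside $C$.

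\begin{theorem}
\label{theorem:local}
Suppose Assumption~\ref{assumption:drift} holds with $f = V$, and that $D_C = \int w_C\, d\Pi_C < \infty$. Then for all $|\phi| \le \sqrt V$ and all $L, M, N \ge 1$,
\[
\E|\tilde\phi_L - \Pi(\phi)|^2 \le B_L^2\left(\frac{18}{M} + \frac{16D_C}{N}\right).
\]
\end{theorem}

Since $\Pi(C) \ge 1 - b/R$, we have $D_C \le 4D$ when $R = 2b$. But $D_C$ can be finite when $D$ is not. For example, it is finite whenever $C$ is compact and the two distributions have continuous positive densities on $C$.

\section{Minimax error analysis under geometric drift conditions}
\label{section:minimax}

We now ask how well any estimator can perform. Fix $\gamma$, $K$ and $D$. A \textit{problem} consists of $\X, \Pi, \P, Q$, a function $V \ge 1$ and a real function $\phi$ with
\[
\Pi\P = \Pi, \qquad \P V \le \gamma V + K, \qquad \int w\, d\Pi \le D, \qquad |\phi| \le \sqrt V,
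\]
together with an unnormalized weight $\tilde w$, which is a positive multiple of $w$.

An \textit{$(N, n, t)$-procedure} is given $\X, Q, V, \phi, \gamma, K, D$. It learns about $\Pi$ and $\P$ in two stages, and every choice it makes may be randomized and adaptive.
\begin{enumerate}
\item It chooses at most $N$ starting points anywhere in $\X$ and observes $\tilde w$ at each. These draws have depth $0$.
\item It repeatedly selects an earlier draw $x$ of some depth $j < t$, obtains a new draw of depth $j + 1$ from $\P(x, \cdot)$, and observes its weight. In every problem, the expected number of these transitions is at most $n$.
\end{enumerate}
It then outputs an estimate $\hat\phi$. Resampling, splitting, interacting chains and random stopping are all allowed. The number $n$ measures the total work of the Markov chains, and $t$ measures their running time in parallel.

Let $\mathcal R(N, n, t)$ be the infimum over procedures of the supremum over problems of $\E|\hat\phi - \Pi(\phi)|^2$. With $\eta = \min\{1, \sqrt{D/N}\}$ and the conventions $1/0 = \infty$ and $0^0 = 1$, define
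\[
\Psi(N, n, t) = \min\left\{\eta,\ \eta^2 + \frac{1}{\kappa n} + \frac{\eta\gamma^t}{1 + \kappa t}\right\}.
\]

We first construct the estimator. Choose $C$ and $L$ as in \eqref{eq:tuning}, and suppose that $\eta \le 1/2$ and $t + 1 \ge L$. Put
\[
u = \kappa(t + 1), \qquad \xi = \sqrt{\frac{\gamma^t}{\eta u}}, \qquad H = u(1 + \xi)\sqrt b.
\]
Split $\phi$ into $\phi_1 = \phi I_{\{V \le H^2\}}$ and $\phi_2 = \phi I_{\{V > H^2\}}$, and give the two parts the clocks
\[
c_1 = \max\left\{\frac{I_C}{L}, \frac{1}{t + 1}\right\}, \qquad c_2 = \frac{I_C}{L}.
\]
The \textit{capped estimator} $\hat\phi_{\mathrm{cap}}$ is the average, over the $M$ chains started from $\Pi_Y^N$, of
\begin{align}
Z = I_{\{V(X_0) \le b/\eta\}}\left[Z_{c_1}(\phi_1) + Z_{c_2}(\phi_2)\right].
\label{eq:Z}
\end{align}
Both clocks are at least $I_C/L$, so $Z$ needs only $\min\{\tau_L, t\}$ transitions. A chain started outside $C$ spreads the contribution of $\phi_1$ along its path. It evaluates $\phi_2$ only at time $t$, when the influence of $V(X_0)$ has contracted by $\gamma^t$. The threshold $H$ balances these two contributions.

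\begin{proposition}
\label{proposition:capped}
Suppose $\eta \le 1/2$ and $t + 1 \ge \lceil 1/\kappa \rceil$. In every problem, the capped estimator uses at most $4M/\kappa$ transitions on average, and
\[
\E|\hat\phi_{\mathrm{cap}} - \Pi(\phi)|^2
\le b\left(\frac{17}{\sqrt M} + 44\eta + 15\sqrt{\frac{\eta\gamma^t}{\kappa(t + 1)}}\right)^2.
\]
\end{proposition}

We state the lower bound at a general confidence level, for use in the next section as well.

\begin{proposition}
\label{proposition:lower}
Let $b, D \ge 2$ and let $\ell \ge 1$ be an integer. For every $(N, n, t)$-procedure there is a problem, with a finite state space and a unique invariant distribution, in which
\[
\Prob\left(|\hat\phi - \Pi(\phi)| \ge \frac{1}{16}\sqrt{b\,\Psi(N/\ell, n/\ell, t)}\right) \ge 2^{-\ell - 1}.
\]
\end{proposition}

Together these propositions lead to the main result.

\begin{theorem}
\label{theorem:minimax}
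Let $\gamma \in [0, 1)$, $b = K/(1 - \gamma) \ge 2$ and $D \ge 2$. For all integers $N \ge 1$ and $t \ge 0$ and all real $n \ge 0$,
\[
\frac{b\,\Psi(N, n, t)}{1024} \le \mathcal R(N, n, t) \le 5000\, b\, \Psi(N, n, t).
\]
The upper bound holds without the restrictions $b, D \ge 2$, and is attained with independent starting points from $Q$.
\end{theorem}

To interpret the theorem, suppose we want mean squared error of order $b\e^2$ for small $\e$. If $n = 0$, then $\Psi = \eta$, so every method based on the weights alone needs $N$ of order $D/\e^4$. With Markov chains, $N$ of order $D/\e^2$ is necessary and sufficient. At that sample size, the necessary and sufficient conditions on the chains are, up to constants,
\[
n \gtrsim \frac{1}{\kappa\e^2}, \qquad \frac{\gamma^t}{1 + \kappa t} \lesssim \e.
\]
For fixed $\gamma \in (0, 1)$, the least possible length of the longest chain is therefore
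\[
t = \frac{\log(1/\e) - \log\log(1/\e)}{\log(1/\gamma)} + O(1).
\]
The theorem also shows that the return set $C = \{V \le 2b\}$ is optimal in the worst case, up to absolute constants.

\section{Concentration results under geometric drift conditions}
\label{section:concentration}

The concentration inequality of \citet[Theorem 2]{brown:2024} requires a multiplicative drift condition and bounded weights. For $|\phi| \le \sqrt V$, both requirements can be avoided by taking the median of independent runs. This is the standard method of \citet{nemirovsky:yudin:1983}; see \citet{deligiannidis:etal:2024} for its use with importance sampling. Proposition~\ref{proposition:lower} shows that the resulting error is optimal.

\begin{theorem}
\label{theorem:concentration}
Under the conditions of Theorem~\ref{theorem:minimax}, let $\ell \ge 1$ be an integer and put $\e_\ell = \sqrt{b\,\Psi(N/\ell, n/\ell, t)}$. There is an $(N, n, t)$-procedure such that, in every problem,
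\[
\Prob\left(|\hat\phi - \Pi(\phi)| > 400\,\e_\ell\right) \le 2^{-\ell}.
\]
Conversely, every $(N, n, t)$-procedure has, in some problem, error at least $\e_\ell/16$ with probability at least $2^{-\ell - 1}$.
\end{theorem}

Once $t$ is large enough, the error at confidence $1 - \delta$, for $\delta \le 1/2$, is therefore at most a constant times the sub-Gaussian quantity
\[
\sqrt{b\left(\frac{D}{N} + \frac{1}{\kappa n}\right)\log\frac{1}{\delta}}.
\]

\section{Toy example: Gaussian autoregression}
\label{section:toy}

Let $X_k = \rho X_{k - 1} + \sqrt{1 - \rho^2}\,\zeta_k$ on $\R^d$, where $\rho \in (0, 1)$ and the $\zeta_k$ are independent with distribution $\Pi = N(0, I_d)$. The function $V(x) = 1 + |x|^2$ satisfies the geometric drift condition with $\gamma = \rho^2$ and $b = d + 1$. The tuning \eqref{eq:tuning} gives $C = \{|x|^2 \le 2d + 1\}$.

Take $Q = N(0, \sigma^2I_d)$ and $\phi(x) = x$. If $\sigma^2 > 1/2$, we may take $D = (\sigma^2/\sqrt{2\sigma^2 - 1})^d$, and Theorem~\ref{theorem:mse} gives
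\[
\E|\hat\phi_L - \Pi(\phi)|^2 \le 24(d + 1)\left(\frac{6}{M} + \frac{4D}{N}\right).
\]
This bound covers the whole mean vector and does not depend on $\rho$. The chains have expected length at most $4/(1 - \rho^2)$. The importance sampling term in \eqref{eq:brown} is of order $d^2D/[(1 - \rho^2)^2N]$ for a single coordinate.

If $\sigma^2 \le 1/2$, the weights have infinite variance and \eqref{eq:brown} gives no information. Theorem~\ref{theorem:local} still gives the rate $1/M + 1/N$, because
\[
D_C \le \sup_C w_C \le 2\sigma^d\exp\left[(\sigma^{-2} - 1)(d + 1/2)\right].
\]

\section{Logistic regression with the P\'olya-Gamma Gibbs sampler}
\label{section:pg}

Consider logistic regression with design matrix $A$, binary response vector $y$, and prior $N(0, \Sigma)$ on the coefficients $\theta$. Put $z = A^T(y - \mathbf 1/2)$. One step of the sampler of \citet{polson:2013} draws a vector $\omega$ of positive latent variables, and then draws $\theta$ from $N(\Sigma_\omega z, \Sigma_\omega)$, where
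\[
\Sigma_\omega = (A^T\mathrm{diag}(\omega)A + \Sigma^{-1})^{-1} \preceq \Sigma.
\]
As in \citet{brown:2024}, it follows that $V(\theta) = 1 + |\theta|^2$ satisfies
\[
\P V \le K = 1 + \|\Sigma\|_2^2|z|^2 + \mathrm{tr}(\Sigma).
\]
Take $\gamma = 0$, $R = 2K$ and $L = 1$, so that $B_1^2 = 4K$. For the posterior mean vector, Theorems~\ref{theorem:mse} and~\ref{theorem:local} give
\[
\E|\hat\phi_1 - \Pi(\phi)|^2 \le \frac{8K}{M} + \frac{32KD}{N},
\qquad
\E|\tilde\phi_1 - \Pi(\phi)|^2 \le \frac{72K}{M} + \frac{64KD_C}{N}.
\]
Both bounds are linear in $K$, whereas \eqref{eq:brown} is quadratic. Since $C$ is compact, the second bound is finite for every proposal with a continuous positive density, including the Laplace approximation. The constant $D_C$ may still be large.

\section{Discussion and conclusions}
\label{section:conclusion}

A drift condition lets short chains repair the tails of an importance sample. It does not let them repair the relative weights of regions where $V$ is small, since the kernel may move between such regions arbitrarily slowly. This is why the term $bD/N$ remains in Theorem~\ref{theorem:minimax} however many transitions are simulated. When $D$ grows exponentially with the dimension, an efficient guarantee needs further assumptions.

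The numerical constants have not been optimized, and optimality refers to the worst case over the class of problems. The capped estimator needs an upper bound $D$ for its tuning, while the estimators of Section~\ref{section:mse} do not. Theorem~\ref{theorem:concentration} concerns a median and makes no claim about the tails of the plain average.

Two questions remain open. We have not determined the minimax error under subgeometric drift. Also, the lower bound on the chain length uses a nonreversible kernel, so shorter chains might suffice for kernels known to be reversible.

\appendix

\section{Supporting technical results for Section~\ref{section:mse}}

Write $h = f/\sqrt V$, so that $h \le \sqrt f \le \sqrt V$. Let $\F_k = \sigma(X_0, \ldots, X_k)$, and let $\wedge$ denote the minimum. The first lemma is standard.

\begin{lemma}
\label{lemma:integrable}
Under Assumption~\ref{assumption:drift}, $\Pi(f) \le b$ and $\Pi(C) \ge 1 - b/R$.
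\end{lemma}

\begin{proof}
Jensen's inequality gives $\P(V \wedge j) \le (V - \kappa f + K) \wedge j$. By invariance,
\[
0 \le \int \left[(V - \kappa f + K) \wedge j - V \wedge j\right] d\Pi.
\]
The integrand is at most $K$ and converges to $K - \kappa f$ as $j \to \infty$. The reverse Fatou lemma gives $\Pi(f) \le b$, and Markov's inequality gives the second claim.
\end{proof}

\begin{lemma}
\label{lemma:moments}
Under Assumption~\ref{assumption:drift}, the following hold.
\begin{enumerate}
\item[(a)] For every $x \in \X$,
\[
\E_xS_L(f) \le \frac{V(x) - \kappa f(x) + KL}{\kappa_R}, \qquad
\E_x\tau_L \le L + \frac{\E_xS_L(f)}{R}.
\]
For $x \in C$, we have $\E_xS_L(f) \le F_L$, $\E_x\tau_L \le T_L$ and $\E_xS_L(\sqrt f) \le LB_L$.
\item[(b)] Let $\sigma_C = \inf\{k \ge 0 : X_k \in C\}$. For every $x \in \X$,
\[
\E_x\sum_{k = 0}^{\sigma_C}h(X_k) \le \frac{2\sqrt{V(x)}}{\kappa_R}.
\]
\item[(c)] For $x \in C$,
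\[
\E_x[S_L(h)^2] \le 6L^2B_L^2, \qquad \E_x[S_1(h)^2] \le \frac{4}{\kappa_R}\E_xS_1(f) \le 4B_1^2.
\]
\item[(d)] If $f = V$, then $\E_x[\tau_L^2] \le 3T_L^2$ for $x \in C$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Put $\bar V = V - \kappa f \ge 0$. The drift condition reads $\P\bar V + \kappa\P f \le \bar V + K$. Let $\sigma = \tau_L \wedge j$ and $a = \E_x\sum_{k = 1}^\sigma f(X_k)$. All expectations below are finite, since $\E_xV(X_k) \le V(x) + kK$. Apply the drift inequality at $X_{k - 1}$ on the event $\{\sigma \ge k\} \in \F_{k - 1}$, and sum over $k$. This gives
\[
\E_x\bar V(X_\sigma) + \kappa a \le \bar V(x) + K\E_x\sigma.
\]
At most $L$ of the states $X_1, \ldots, X_\sigma$ are in $C$, and $f > R$ at the others. Hence $\E_x\sigma \le L + a/R$, and so $\kappa_Ra \le \bar V(x) + KL$. Let $j \to \infty$. The last claim follows from $S_L(\sqrt f) \le \sqrt{\tau_LS_L(f)}$ and the Cauchy--Schwarz inequality.

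(b) Outside $C$ we have $\P V \le V - \kappa_Rf$. Jensen's inequality and $\sqrt{1 - y} \le 1 - y/2$ then give $\P\sqrt V \le \sqrt V - \kappa_Rh/2$ outside $C$. Therefore
\[
\E_x\Big[\sqrt{V(X_{\sigma_C \wedge j})} + \frac{\kappa_R}{2}\sum_{0 \le k < \sigma_C \wedge j}h(X_k)\Big] \le \sqrt{V(x)}.
\]
Use $\sqrt V \ge \kappa_Rh/2$ in the first term and let $j \to \infty$.

(c) We have
\[
S_L(h)^2 \le 2\sum_{k = 1}^{\tau_L}h(X_k)\sum_{j = k}^{\tau_L}h(X_j).
\]
On $\{\tau_L \ge k\}$, split the inner sum after the first visit to $C$ at a time $j \ge k$. By (b), the first part has conditional mean at most $2\sqrt{V(X_k)}/\kappa_R$ given $\F_k$. The second part covers at most $L - 1$ further returns. By (a) and the strong Markov property, its conditional mean is at most $LB_L$, and it is empty when $L = 1$. Since $h\sqrt V = f$,
\[
\E_x[S_L(h)^2] \le \frac{4}{\kappa_R}\E_xS_L(f) + 2LB_L I_{\{L > 1\}}\E_xS_L(h).
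\]
Finally $v \ge \gamma R$ implies $T_L \ge 1/\kappa_R$, so $F_L/\kappa_R \le L^2B_L^2$. Both claims now follow from (a).

(d) Write $\tau_L^2 = \sum_{k = 1}^{\tau_L}[1 + 2(\tau_L - k)]$. By (a), on $\{\tau_L \ge k\}$,
\[
\E_x[\tau_L - k \mid \F_k] \le \frac{\kappa L + \gamma V(X_k)/R}{\kappa_R}.
\]
Since $F_L/R \le T_L$ and $T_L = (\kappa L + \gamma)/\kappa_R \ge 1$, we obtain
\[
\E_x[\tau_L^2] \le T_L + \frac{2(\kappa LT_L + \gamma F_L/R)}{\kappa_R} \le T_L + 2T_L^2 \le 3T_L^2. \qedhere
\]
\end{proof}

The next lemma contains Kac's formula, with a proof that does not use irreducibility.

\begin{lemma}
\label{lemma:identity}
Let $\psi$ be $\Pi$-integrable. Then $\E_\Pi Z_c(\psi) = \Pi(\psi)$ for every $c : \X \to [0, 1]$ and every $t \ge 0$. Under Assumption~\ref{assumption:drift}, also $\Pi(\K_L\psi) = \Pi(\psi)$.
\end{lemma}

\begin{proof}
Let $e_k = \E_\Pi[(1 - \sum_{j = 1}^kc(X_j))_+\psi(X_k)]$, so that $e_0 = \Pi(\psi)$. By stationarity,
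\[
e_{k + 1} = \E_\Pi\Big[\Big(1 - \sum_{j = 0}^kc(X_j)\Big)_+\psi(X_k)\Big].
\]
For $a \ge 0$ we have $y_+ - (y - a)_+ = \min\{a, y_+\}$. So the $k$th summand in \eqref{eq:Zc} has mean $e_k - e_{k + 1}$, and the final term has mean $e_{t + 1}$. The sum telescopes to $e_0$.

For the second claim it suffices to take $\psi \ge 0$. Apply the first claim to $\P\psi$ with $c = I_C/L$. The coefficient of the $k$th summand is $I_C(X_0)I_{\{\tau_L > k\}}/L$. The final term has mean at most $\E_\Pi[\P\psi(X_t)I_{\{\tau_L > t\}}]$. This tends to zero as $t \to \infty$, because $\tau_L < \infty$ almost surely and the variables $\P\psi(X_t)$ are identically distributed and integrable. By the Markov property,
\[
\Pi(\psi) = \Pi(\P\psi) = \frac{1}{L}\sum_{k \ge 0}\E_\Pi\left[I_C(X_0)I_{\{\tau_L > k\}}\psi(X_{k + 1})\right] = \Pi(\K_L\psi). \qedhere
\]
\end{proof}

Part (a) of the next lemma is the argument of \citet[Theorem 2.1]{agapiou:2017}.

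\begin{lemma}
\label{lemma:is}
Let $G$ be a finite constant.
\begin{enumerate}
\item[(a)] If $|g| \le G$, then $\E|\Pi_Y^N(g) - \Pi(g)|^2 \le 4G^2D/N$.
\item[(b)] If $0 \le g \le G$, then $\E\Pi_Y^N(g) \le \Pi(g) + GD/N$.
\item[(c)] Let $\bar Z$ be the average of a path functional $Z$ over the $M$ chains. Let $g(x) = \E_xZ$ and $s(x) = \E_x|Z|^2$, and suppose $s$ is bounded. Then $\E|\bar Z - \Pi_Y^N(g)|^2 \le \E\Pi_Y^N(s)/M$, and for every constant $a$,
\[
\E|\bar Z - a|^2 = \E|\bar Z - \Pi_Y^N(g)|^2 + \E|\Pi_Y^N(g) - a|^2.
\]
\end{enumerate}
The same statements hold for the initial distribution of the pooled estimator, with $\Pi_C$ and $D_C$ in place of $\Pi$ and $D$, and with the bounds on the functions required only on $C$.
\end{lemma}

\begin{proof}
Let $\bar w = N^{-1}\sum_iw(Y_i)$ and $\bar g = N^{-1}\sum_iw(Y_i)g(Y_i)$. Then $\bar g = \bar w\,\Pi_Y^N(g)$, even when all the weights vanish. Also $\E(1 - \bar w)^2 \le (D - 1)/N$.

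For (a), write $\Pi_Y^N(g) - \Pi(g) = [\bar g - \Pi(g)] + (1 - \bar w)\Pi_Y^N(g)$. Each term has $L^2$ norm at most $G\sqrt{D/N}$.

For (b), write $\Pi_Y^N(g) = (2 - \bar w)\bar g + (1 - \bar w)^2\Pi_Y^N(g)$. Dropping the diagonal terms gives $\E[\bar w\bar g] \ge (1 - 1/N)\Pi(g)$. Hence
\[
\E\Pi_Y^N(g) \le (1 + 1/N)\Pi(g) + G(D - 1)/N \le \Pi(g) + GD/N.
\]

Part (c) holds because, given $Y$, the $M$ summands are independent with mean $\Pi_Y^N(g)$ and second moment $\Pi_Y^N(s)$. The proofs for $\Pi_C$ are identical.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{proposition:bias}]
Lemma~\ref{lemma:moments}(a) gives $|\K_L\phi| \le B_L$. Lemmas~\ref{lemma:integrable} and~\ref{lemma:identity} give $\Pi(\K_L\phi) = \Pi(\phi)$. Apply Lemma~\ref{lemma:is}(a).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{proposition:variance}]
Let $s(x) = L^{-2}I_C(x)\E_x|S_L(\phi)|^2$. By Lemma~\ref{lemma:moments}(c), $s \le 6B_L^2$, and Lemma~\ref{lemma:is}(c) gives the first claim. When $L = 1$ we have $s \le (4/\kappa_R)\K_1f \le 4B_1^2$. Thus $\Pi(s) \le 4\Pi(f)/\kappa_R \le 4b/\kappa_R$ by Lemmas~\ref{lemma:identity} and~\ref{lemma:integrable}. Parts (b) and (c) of Lemma~\ref{lemma:is} give the second claim.
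\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem:mse}]
Add the bounds of Propositions~\ref{proposition:bias} and~\ref{proposition:variance}, using Lemma~\ref{lemma:is}(c). For \eqref{eq:mse_1}, use also $M \ge 1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{proposition:sharp}]
If $V = b/2 + U$ with $U \ge 0$, then $V \ge 1$, and the geometric drift condition is equivalent to
\begin{align}
\P U \le \gamma U + \kappa b/2.
\label{eq:drift_U}
\end{align}
Take states $o, y, z$ with $U(o) = 0$, $U(y) = R - b/2$ and $U(z) = R$, so that $C = \{o, y\}$. Put $p = \kappa b/(2R) \le \kappa/2$, and let
\[
\P(o, y) = p, \qquad \P(y, z) = 1/4, \qquad \P(z, z) = \gamma.
\]
From each state the remaining probability goes to $o$. Condition \eqref{eq:drift_U} holds at $o$ because $pR = \kappa b/2$. It holds at $y$ because $R/4 \le \gamma(R - b/2)$, and at $z$ because $\P U(z) = \gamma U(z)$. The invariant distribution is proportional to $(1, p, p/(4\kappa))$, so $p/2 \le \Pi(y) \le 1/4$.

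Let $Q(y) = \Pi(y)^2/(D - 1) \le \Pi(y)$, and let $Q$ be proportional to $\Pi$ on $\{o, z\}$. Then $w \le 1$ on $\{o, z\}$ and $w(y)\Pi(y) = D - 1$. Hence $\int w\, d\Pi \le D$.

Take $\phi = \sqrt R\, I_{\{z\}}$. From $y$, the sum $S_1(\phi)$ is zero with probability $3/4$, and otherwise has conditional mean $\sqrt R/\kappa$. Its variance is therefore at least $3R/(16\kappa^2)$. Conditioning on all the starting points gives
\[
M\,\E|\hat\phi_1 - \Pi(\phi)|^2 \ge \frac{3R}{16\kappa^2}\E\Pi_Y^N(y).
\]
Since $\E\Pi_Y^N(y) \to \Pi(y) \ge \kappa b/(4R)$, the first claim follows.

Next, $\K_1\phi = \sqrt R\,I_{\{y\}}/(4\kappa)$. By Lemma~\ref{lemma:is}(c), for every $M$,
\[
\E|\hat\phi_1 - \Pi(\phi)|^2 \ge \frac{R}{16\kappa^2}\E|\Pi_Y^N(y) - \Pi(y)|^2.
\]
By the central limit theorem and Slutsky's lemma, $\sqrt N[\Pi_Y^N(y) - \Pi(y)]$ has a centered normal limit with variance
\[
\int w\,[I_{\{y\}} - \Pi(y)]^2d\Pi \ge \frac{9}{16}(D - 1) \ge \frac{D}{4}.
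\]
Fatou's lemma for convergence in distribution gives the second claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem:local}]
Put $\psi = \phi - \Pi(\phi)$, so that $|\psi| \le \sqrt V + \sqrt b$. Since every $\tau_L^m \ge L$,
\[
|\tilde\phi_L - \Pi(\phi)| \le \Big|\frac{1}{ML}\sum_{m = 1}^MS_L^m(\psi)\Big|.
\]
We have $|S_L(\psi)| \le S_L(\sqrt V) + \sqrt b\,\tau_L$. Also $bT_L = (KL + \gamma b)/\kappa_R \le F_L$, so $\sqrt b\,T_L \le LB_L$. For $x \in C$, Lemma~\ref{lemma:moments} now gives
\[
|\K_L\psi(x)| \le 2B_L, \qquad
L^{-2}\E_x|S_L(\psi)|^2 \le (\sqrt6 + \sqrt3)^2B_L^2 \le 18B_L^2.
\]
By Lemma~\ref{lemma:identity}, $\Pi_C(\K_L\psi) = \Pi(\psi)/\Pi(C) = 0$. Apply parts (a) and (c) of Lemma~\ref{lemma:is} for $\Pi_C$.
\end{proof}

\section{Supporting technical results for Section~\ref{section:minimax}}

\begin{proof}[Proof of Proposition~\ref{proposition:capped}]
Let $\Gamma = \{V \le b/\eta\}$. Then $C \subseteq \Gamma$, and $\Pi(\Gamma^c) \le \eta$ by Lemma~\ref{lemma:integrable}. Lemma~\ref{lemma:is}(b) gives
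\begin{align}
\E\Pi_Y^N(VI_\Gamma) \le b + (b/\eta)\eta^2 \le 3b/2.
\label{eq:initial_V}
\end{align}
Iterating the drift condition gives $\P^kV \le \gamma^kV + b$.

\textit{Cost.} A chain started outside $\Gamma$ need not be simulated. Lemma~\ref{lemma:moments}(a) gives $\E_x\tau_L \le [2\kappa L + \gamma V(x)/b]/\kappa$. By \eqref{eq:initial_V}, the expected number of transitions per chain is at most $[2(1 + \kappa) + 3\gamma/2]/\kappa \le 4/\kappa$.

\textit{Conditional mean.} For the analysis, extend each path indefinitely. Write $Z' = Z_{c_1}(\phi_1) + Z_{c_2}(\phi_2)$, so that $Z = I_\Gamma(X_0)Z'$. For either clock $c$, the coefficient of the $k$th summand in \eqref{eq:Zc} is at most $c(X_0)I_{\{k < \tau_L\}}$. Both clocks equal $1/L$ on $C$. Outside $C$ they equal $1/(t + 1)$ and $0$. The final term in \eqref{eq:Zc} vanishes for $c_1$. It follows that $|Z'| \le W_1 + W_2 + W_3$, where
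\begin{align*}
W_1 &= \frac{I_C(X_0)}{L}\sum_{0 \le k < \tau_L}\sqrt{V(X_k)}, \\
W_2 &= \frac{1}{t + 1}\sum_{k = 0}^t I_{\{k < \tau_L\}}\sqrt{V(X_k)}\,I_{\{V(X_k) \le H^2\}}, \\
W_3 &= \sqrt{V(X_t)}\,I_{\{V(X_t) > H^2\}}.
\end{align*}
By Lemma~\ref{lemma:moments} and \eqref{eq:tuning}, for every $x$,
\begin{align}
\E_xW_1 \le (\sqrt2 + \sqrt{24})\sqrt b \le 7\sqrt b, \qquad
(\E_xW_1^2)^{1/2} \le (\sqrt2 + 12)\sqrt b.
\label{eq:W1}
\end{align}
For $W_2$, let $\nu$ be the first time $k \ge 0$ with $V(X_k) \le H^2$. No earlier time contributes. On $\{\nu < \tau_L\}$, Lemma~\ref{lemma:moments}(b) shows that the sum of $\sqrt{V(X_k)}$ from $\nu$ through the first visit to $C$ at or after $\nu$ has conditional mean at most $4H/\kappa$. The remaining terms cover at most $L$ returns, and have conditional mean at most $LB_L$. Since $L \le t + 1$, for every $x$,
\begin{align}
\E_xW_2 \le \frac{4H}{u} + B_L \le (9 + 4\xi)\sqrt b.
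\label{eq:W2}
\end{align}
Finally $W_3 \le V(X_t)/H$, so
\begin{align}
\E_xW_3 \le \frac{\gamma^tV(x) + b}{H}.
\label{eq:W3}
\end{align}
Since $u \ge 1$, the choice of $H$ gives
\begin{align}
\frac{\gamma^tb/\eta + b}{H} = \frac{u\xi^2 + 1}{u(1 + \xi)}\sqrt b \le (1 + \xi)\sqrt b.
\label{eq:H}
\end{align}
Combining \eqref{eq:W1}--\eqref{eq:H}, the function $g(x) = \E_xZ$ satisfies $|g| \le (17 + 5\xi)\sqrt b$.

\textit{Truncation bias.} Lemma~\ref{lemma:identity} gives $\E_\Pi Z' = \Pi(\phi)$, and $W_1 = 0$ when $X_0 \notin \Gamma$. Using \eqref{eq:W2}--\eqref{eq:H}, $\Pi(V) \le b$ and $\Pi(\Gamma^c) \le \eta$, we get
\begin{align*}
|\Pi(g) - \Pi(\phi)|
&\le \int_{\Gamma^c}\E_x(W_2 + W_3)\,\Pi(dx) \\
&\le \eta(9 + 4\xi)\sqrt b + \frac{\gamma^tb + \eta b}{H}
\le \eta(10 + 5\xi)\sqrt b.
\end{align*}
Together with Lemma~\ref{lemma:is}(a), this yields
\begin{align}
\left(\E|\Pi_Y^N(g) - \Pi(\phi)|^2\right)^{1/2} \le \eta(44 + 15\xi)\sqrt b.
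\label{eq:capped_bias}
\end{align}

\textit{Variance.} Jensen's inequality gives $W_2^2 \le (t + 1)^{-1}\sum_{k = 0}^tV(X_k)$. So both $\E_xW_2^2$ and $\E_xW_3^2$ are at most $V(x) + b$. For a chain started from $\Pi_Y^N$, the bounds \eqref{eq:initial_V} and \eqref{eq:W1} and Minkowski's inequality give
\[
(\E Z^2)^{1/2} \le \left(\sqrt2 + 12 + 2\sqrt{5/2}\right)\sqrt b \le 17\sqrt b.
\]
Combine this with \eqref{eq:capped_bias} through Lemma~\ref{lemma:is}(c), and note that $\eta\xi = \sqrt{\eta\gamma^t/u}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{proposition:lower}]
We use Le Cam's method of comparing two mixtures. In this proof, $\eta = \min\{1, \sqrt{D\ell/N}\}$. There is one family of problems for each term of the sum in $\Psi$, with the following parameters.
\begin{center}
\begin{tabular}{ccccc}
Family & $r$ & $\beta$ & $q$ & $U_0$ \\ \hline
I & $0$ & $\min\{\kappa, 1/(n + 1)\}$ & $\eta/12$ & $b/2$ \\
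II & $0$ & $\kappa$ & $\min\{\eta, \ell/(\kappa n)\}/12$ & $b/(2q)$ \\
III & $t$ & $\kappa$ & $\eta/[12(1 + \kappa t)]$ & $b/(2q)$
\end{tabular}
\end{center}
Put $p = \beta q$ and $a = q(1 + r\beta)$. In every family, $p \le 1/12$ and $a \le \eta/12$.

\textit{The known data.} The state space has a center $o$ and $J = 4N + \ell$ disjoint arms. Each arm has $r$ corridor states, numbered $0, \ldots, r - 1$, and two tips, labeled $+$ and $-$. Let $V = b/2 + U$, where $U(o) = 0$, $U = \gamma^kU_0$ at corridor state $k$, and $U = \gamma^rU_0$ at the tips. Let $\phi = \pm\sqrt V$ at the tips labeled $\pm$, and $\phi = 0$ elsewhere. The proposal gives mass $3/4$ to $o$, mass $\lambda$ to each tip, and mass $\beta\lambda$ to each corridor state, where $\lambda = 1/[4J(2 + r\beta)]$.

\textit{The unknown data.} A problem in the family is specified by a set of $\ell$ active arms and a sign $\sigma \in \{+, -\}$. In an active arm, the active path consists of the corridor states in order, followed by the tip labeled $\sigma$. The kernel is as follows.
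\begin{itemize}
\item From $o$, move with probability $p$ to the first state of a uniformly chosen active path. Otherwise stay at $o$.
\item From an active corridor state, move to the next state of the path.
\item From the tip of an active path, move to $o$ with probability $\beta$. Otherwise stay.
\item From any other state, move to $o$.
\end{itemize}
Every state leads to $o$, so the invariant distribution is unique. It gives mass $\pi_0 = 1/(1 + a) \ge 12/13$ to $o$, mass $\pi_0\beta q/\ell$ to each active corridor state, and mass $\pi_0q/\ell$ to the tip of each active path. Take $\tilde w = w/\pi_0$. It equals $4/3$ at $o$, equals $q/(\ell\lambda) \le 8Ja/\ell$ on the active paths, and vanishes elsewhere.

These are admissible problems. First, since $\eta^2 \le D\ell/N$ and $\eta^2 \le 1 \le D/2$,
\[
\int w\, d\Pi \le \frac43 + \frac{8Ja^2}{\ell}
\le \frac43 + \frac{\eta^2}{18}\left(\frac{4N}{\ell} + 1\right)
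\le \frac{2D}{3} + \frac{D}{4} \le D.
\]
Next we check \eqref{eq:drift_U}. At $o$, we have $\P U = pU_0 \le \kappa b/2$. On an active corridor, $\P U = \gamma U$. At the tip of an active path, $\P U = (1 - \beta)U$. This equals $\gamma U$ in families II and III, and is at most $b/2 = \gamma U + \kappa b/2$ in family I. At all other states, $\P U = 0$.

We also use the null problem, which has the same known data, $\Pi = \delta_o$, $\P(x, \cdot) = \delta_o$ and $\tilde w = (4/3)I_{\{o\}}$. It too is admissible.

\textit{Separation.} We have $\Pi(\phi) = \sigma\Delta$, where $\Delta = \pi_0q\sqrt{b/2 + \gamma^rU_0}$. In the three families, $\Delta^2/(\pi_0^2b)$ is at least
\[
\frac{\eta^2}{144}, \qquad \frac{1}{24}\min\left\{\eta, \frac{\ell}{\kappa n}\right\}, \qquad \frac{\eta\gamma^t}{24(1 + \kappa t)},
\]
respectively. Choose the family with the largest $\Delta$. Then
\begin{align}
b\,\Psi(N/\ell, n/\ell, t) \le (144 + 24 + 24)(13/12)^2\Delta^2 \le 256\Delta^2.
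\label{eq:separation}
\end{align}

\textit{Indistinguishability.} Choose the active set and the sign uniformly and independently. It suffices to show that the average probability of an error of at least $\Delta$ is at least $2^{-\ell - 1}$.

Let $\omega$ be the internal randomness of the procedure. Given $\omega$, its run on the null problem is deterministic. Let $n(\omega)$ be the number of transitions in that run, so that $\E\,n(\omega) \le n$. The starting points of that run meet at most $N$ arms. Let $E$ be the event that none of these arms is active. This event does not involve the sign, and
\[
\Prob(E \mid \omega) \ge \prod_{i = 0}^{\ell - 1}\left(1 - \frac{N}{J - i}\right) \ge (3/4)^\ell.
\]
On $E$, induction on the queries shows that the first stage of the actual run agrees with the null run.

Consider family III. On $E$, a sequence of transitions can enter an active arm only through $o$, and it then needs $t + 1$ steps from $o$ to reach a tip. No draw of depth at most $t$ can do this. All the observed transitions and weights therefore have the same law under both signs. Any output is at distance at least $\Delta$ from one of $\pm\Delta$. The average error probability is thus at least $(3/4)^\ell/2$.

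Consider families I and II, where $pn \le \ell/12$. On $E$, as long as the actual run has agreed with the null run, the next transition agrees with probability at least $1 - p$. So for either sign, the entire run agrees with the null run with conditional probability at least $(1 - p)^{n(\omega)}$. The null output is at distance at least $\Delta$ from one of $\pm\Delta$. By Jensen's inequality and $-\log(1 - p) \le 12p/11$, the average error probability is at least
\[
\frac12(3/4)^\ell\,\E(1 - p)^{n(\omega)}
\ge \frac12(3/4)^\ell(1 - p)^n
\ge \frac12\left(\frac34e^{-1/11}\right)^\ell \ge 2^{-\ell - 1}.
\]
Together with \eqref{eq:separation}, this proves the proposition.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem:minimax}]
Write $\Psi = \Psi(N, n, t)$. Proposition~\ref{proposition:lower} with $\ell = 1$ gives the lower bound $b\Psi/(4 \cdot 16^2)$.

For the upper bound, suppose first that $\eta > 1/2$. Then $\Psi \ge \eta^2 > 1/4$, and the estimate $0$ has squared error at most $\Pi(V) \le b \le 4b\Psi$.

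Now let $\eta \le 1/2$ and $\Gamma = \{V \le b/\eta\}$. The estimator $\Pi_Y^N(\phi I_\Gamma)$ uses no transitions. We have $|\phi I_\Gamma| \le \sqrt{b/\eta}$ and $\Pi(|\phi|I_{\Gamma^c}) \le \Pi(V)\sqrt{\eta/b} \le \sqrt{b\eta}$. Lemma~\ref{lemma:is}(a) then gives
\begin{align}
\E|\Pi_Y^N(\phi I_\Gamma) - \Pi(\phi)|^2 \le 9b\eta.
\label{eq:no_chain}
\end{align}
If $\kappa n < 4$, then $\Psi \ge \eta/2$. If $t + 1 < \lceil 1/\kappa\rceil$, then $\kappa < 1/(t + 1)$. In that case $\gamma^t \ge e^{-1}$ and $1 + \kappa t \le 2$, so $\Psi \ge \eta/6$. In both cases \eqref{eq:no_chain} suffices.

Otherwise take $M = \lfloor\kappa n/4\rfloor \ge \kappa n/8$. By Proposition~\ref{proposition:capped}, the capped estimator is an $(N, n, t)$-procedure. Since $\kappa(t + 1) \ge \max\{1, \kappa t\} \ge (1 + \kappa t)/2$, the Cauchy--Schwarz inequality bounds its mean squared error by
\[
(8 \cdot 17^2 + 44^2 + 2 \cdot 15^2)\, b\left(\frac{1}{\kappa n} + \eta^2 + \frac{\eta\gamma^t}{1 + \kappa t}\right).
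\]
The numerical factor is $4698$. Use the capped estimator if this bound is smaller than $9b\eta$, and the estimator in \eqref{eq:no_chain} otherwise.
\end{proof}

\section{Supporting technical results for Section~\ref{section:concentration}}

\begin{proof}[Proof of Theorem~\ref{theorem:concentration}]
The converse is Proposition~\ref{proposition:lower}. If $N < \ell$, then $\e_\ell = \sqrt b$ and the estimate $0$ suffices.

Otherwise, run $\ell$ independent copies of the procedure from Theorem~\ref{theorem:minimax}, each with budget $(\lfloor N/\ell\rfloor, n/\ell, t)$, drawing all their starting points first. Halving the first argument of $\Psi$ at most doubles its value, and $\lfloor N/\ell\rfloor \ge N/(2\ell)$. So each copy has mean squared error at most $10^4\e_\ell^2$. By Markov's inequality, its error exceeds $400\e_\ell$ with probability at most $1/16$. The error of a median can exceed $400\e_\ell$ only if this happens for at least $\ell/2$ copies. A union bound over subsets of the copies gives probability at most $2^\ell16^{-\ell/2} = 2^{-\ell}$.
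\end{proof}

\end{document}
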